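# Adaptive Estimation of Most k-NN Distances, and of the k-NN Mode for k Close to n: The Dimension Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $n$ points in $\mathbb R^m$ whose squared distances are at most 1 and can only be queried with additive noise of unit scale. Singhal, Pirojiwala and Karamchandani find the point with the smallest $k^{th}$ neighbour distance by estimating this distance for every point, which takes them at least quadratically many queries. We show how far this can be improved when $m\ge C\log^2 n$ and the accuracy satisfies $m^{-1/4}\le\varepsilon\le 1/100$. For every $k$, estimating the $k^{th}$ neighbour distances of 99% of the points takes $n\min\{n/\varepsilon^2,(m/\varepsilon^2)^{4/3}\}$ queries in the worst case, up to logarithmic factors. The same bound is tight for finding an $\varepsilon$-approximate minimiser when $k\ge n/2$ and $n-k\le m^{4/3}\varepsilon^{-2/3}$. This includes the discrete 1-centre problem.**

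## I. INTRODUCTION

The distance from a point to its $k^{th}$ nearest neighbour ($k$-NN) is a standard measure of how central the point is. Its minimiser, the $k$-NN mode, estimates the mode of a density when $k$ is moderate [3], and is the discrete 1-centre when $k=n-1$. The report [1] finds it by adaptively estimating every point's $k$-NN distance. It also poses the problem for a noisy distance oracle, which it calls Regime 2.

With exact answers, $n(m+1)$ queries determine all distances in $\mathbb R^m$ [5]. One might therefore expect about $m$ noisy queries per point to suffice at constant accuracy. We prove that the correct number is $\min\{n,m^{4/3}\}$, up to logarithms, when $m\ge C\log^2n$. This holds for estimating 99% of the $k$-NN distances, for any $k$, and for finding the mode when $k$ is close to $n$. For these problems, quadratic cost can be avoided only up to dimension about $n^{3/4}$.

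We begin by defining the two problems. We then give an algorithm that learns from a few points which measurements to make on all the others. Lastly, we construct datasets on which no adaptive algorithm does substantially better.

## II. RELATED WORK

[2] extends the algorithm of [1] to the noisy oracle. It queries every pair, and its bound sums inverse squared gaps over all pairs. Its lower bound concerns the neighbour of a single point. [4] learns the nearest neighbour graph from the same oracle with a near-linear number of queries on hierarchically clustered data, but its general bound is quadratic.

[5] recovers a positive semidefinite matrix of rank $m$ entrywise from noisy queries. Its bound contains the term $nm^3/\varepsilon^2$, multiplied by conditioning factors. [6] studies adaptive noisy completion with about $nm^{3/2}$ entries, assuming an incoherent column space. We assume neither conditioning nor incoherence.

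Our algorithm combines known tools: the ridge Nyström approximation [7], online-to-batch conversion [8], boosting [9], and multilevel Monte Carlo [10] used in the spirit of precision sampling [11]. The last step of the lower bound follows work on the Forrelation problem, namely the Gaussian interpolation of [12] and the martingale argument of [13]. We know of no earlier work that determines the dependence on dimension for either of our problems.

## III. PROBLEM FORMULATION

Let $x_1,\dots,x_n\in\mathbb R^m$ be unknown points with
$$d_{i,j}=\|x_i-x_j\|^2\le1 .$$
This is the distance of [1] after rescaling by $\sqrt m$, and the bound follows from the normalisation used there. For $1\le k\le n-1$, let $\rho_i$ be the $k^{th}$ smallest of the $d_{i,j}$, $j\ne i$.

**Regime 2:** A query $(i,j)$ returns $d_{i,j}+\eta$. The noise is drawn afresh from a zero mean sub-Gaussian law of scale 1. The lower bound uses $\eta\sim N(0,1)$.

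**Problem 1 (most distances):** Return numbers $\hat\rho_i$ with $|\hat\rho_i-\rho_i|\le\varepsilon$ for at least 99% of the indices.

**Problem 2 (mode):** Return an index $i$ with $\rho_i\le\min_j\rho_j+\varepsilon$.

Throughout, $m^{-1/4}\le\varepsilon\le1$ and $0<\delta<1/2$. We write
$$T^*=\min\{n/\varepsilon^2,\ (m/\varepsilon^2)^{4/3}\},\qquad L=\ln(n/\delta).$$
The letters $C$ and $c$ denote absolute constants, and $\widetilde O$ hides powers of $L$.

## IV. ALGORITHM FOR REGIME 2

To *measure* a quantity within $\gamma$ means to average $CL/\gamma^2$ samples of it. If $T^*=n/\varepsilon^2$, we measure every distance within $\varepsilon/2$. This solves both problems with $\widetilde O(nT^*)$ queries.

For the upper bound we may therefore assume $T^*=(m/\varepsilon^2)^{4/3}$. Since $\varepsilon\ge m^{-1/4}$, we then have
$$\varepsilon^{-2}\le(m/\varepsilon^2)^{1/3},\qquad m/\varepsilon^2\le\varepsilon^2T^*\le n. \tag{1}$$

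Translate the points so that $x_1=0$. Then $\|x_i\|\le1$ and $\langle x_i,x_j\rangle=(d_{1,i}+d_{1,j}-d_{i,j})/2$. Three queries thus give an unbiased sample of any inner product, with noise of scale at most 1.

Put $\gamma=\varepsilon/(12(C_1+3))$, where $C_1$ is the constant of Lemma 3. Let $N$ be the least power of 64 with $N\ge\max\{m/\gamma^2,\gamma^{-3}\}$, and let $r=N^{2/3}$. Then $N=O(m/\varepsilon^2)=O(n)$.

Algorithm 1 eliminates a candidate only after verifying $n-k$ points that are far from it.

**Algorithm 1** FindMode

Start with $U=[n]$. While $U\neq\emptyset$, for at most $\lceil2\ln n\rceil+1$ rounds:

1. Run MostRows$(U)$.
2. For each $i\in U$, take the $n-k$ points estimated to be farthest from $x_i$, and measure their distances from $x_i$ within $\varepsilon/6$. Let $\ell_i$ be the smallest result minus $\varepsilon/6$.
3. Draw $CL$ pivots uniformly from $U$. Estimate their $k$-NN distances by measuring all their distances within $\varepsilon/6$. Let $\bar\rho$ be the smallest pivot estimate in any round so far.
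4. Remove from $U$ every $i$ with $\ell_i\ge\bar\rho-5\varepsilon/6$.

Return the pivot attaining $\bar\rho$.

Algorithm 2 estimates most rows of the distance matrix in full. It uses a reference table $G^\circ$, whose entry $G^\circ_{ij}$ measures $\langle x_i,x_j\rangle$ within $\gamma$. We regard the whole table as drawn in advance, but make the queries for a row only when that row is read.

**Algorithm 2** MostRows$(U)$

1. For $t=1,\dots,R=\lceil CL\rceil$, let $\widehat G^t=$ Predict$(\pi_t)$, with $\pi_t$ defined as follows.
   - Round $t'$ *errs* on $(i,j)$ if $|\widehat G^{t'}_{ij}-G^\circ_{ij}|>(C_1+1)\gamma$. Let $\mu_{ij}$ count the earlier rounds that err on $(i,j)$.
   - To draw from $\pi_t$, choose $i\in U$ uniformly, read row $i$ of $G^\circ$, and choose $j\in[n]$ with probability proportional to $2^{\mu_{ij}}$.
2. Measure every $\|x_j\|^2$ within $\gamma$. Estimate $d_{i,j}$ from these values and $\operatorname{median}_t\widehat G^t_{ij}$.

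Algorithm 3 first removes the directions of high variance. It then learns the rest of the inner product from sample pairs.

**Algorithm 3** Predict$(\pi)$

1. Draw $r$ pairs from $\pi$ and keep a random endpoint of each. These points are the columns of an unknown matrix $Y\in\mathbb R^{m\times r}$. Form a symmetric estimate $\widehat K$ of $Y^\top Y$ from $C(r+L)$ samples per entry. Put $H=(\widehat K+2I)^{-1}$.
2. Draw $N$ pairs of points $(a_l,b_l)$ from $\pi$. Estimate $Y^\top a_l$ from $r$ samples per entry, and multiply by $H$ to get $c_l$. Obtain $c_l'$ from $b_l$ in the same way. Write $\tilde a_l=a_l-Yc_l$, $\tilde b_l=b_l-Yc'_l$ and
$$f_l(x,y)=x^\top YHY^\top y+\gamma\sum_{t\le l}s_t\langle x,\tilde a_t\rangle\langle\tilde b_t,y\rangle. \tag{2}$$
3. For $l=1,\dots,N$, measure $\langle a_l,b_l\rangle$ within $\gamma$ and evaluate $f_{l-1}(a_l,b_l)$ by Lemma 2. Let $s_l\in\{\pm1\}$ be the sign of the first result minus the second.
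4. Draw $l\in[N]$ uniformly. Evaluate $f_{l-1}(x_i,x_j)$ for all $i,j$ by Lemma 2, and return the results as $\widehat G$.

Every estimate in Algorithm 3 uses fresh queries.

## V. CORRECTNESS OF THE ALGORITHMS

"With high probability" (w.h.p.) means with probability at least $1-e^{-C'L}$, where $C'$ can be made as large as needed by increasing the constants. Only polynomially many such events in $n$ and $L$ occur, so a union bound covers them all.

The first two lemmas show that (2) can be evaluated on all pairs at a cost paid once per point. They are proved in Appendix A.

**Lemma 1:** *Let $s\in[-1,1]^N$ be known, and let $p,q\in\mathbb R^N$ satisfy $\|p\|^2,\|q\|^2\le\lambda$, where $\lambda\ge1$. Suppose their coordinates can be sampled with independent zero mean noise of scale 1. Then $O(N\lambda L^4)$ samples of each vector give $\sum_l s_lp_lq_l$ within 1 w.h.p. The random sampling schedule does not depend on $p$ or $q$.*

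**Lemma 2:** *In steps 3 and 4 of Algorithm 3, spending $\widetilde O(N^{4/3})$ queries on each point of a list gives $f_{l-1}(x,y)$ within $3\gamma$ for all pairs from that list, w.h.p.*

We use two standard facts.

- **(F1)** An $a\times b$ matrix with independent zero mean sub-Gaussian entries of scale $\sigma$ has operator norm at most $C\sigma\sqrt{a+b+L}$ w.h.p. The same holds for a symmetric matrix with such entries on and above the diagonal [14, Section 4.4].
- **(F2)** Let $S=\sum_l z_lz_l^\top$, where the $z_l\in\mathbb R^m$ are independent, $\|z_l\|\le1$ and $m\le n$. Then $\pm(S-\mathbb ES)\preceq\frac12(\mathbb ES+CLI)$ w.h.p. This is the matrix Bernstein inequality [15] after conjugation by $(\mathbb ES+CLI)^{-1/2}$.

By (F1), the matrix $\Lambda=\widehat K+2I-Y^\top Y$ satisfies $I\preceq\Lambda\preceq3I$ w.h.p. Assume this from now on, and define
$$P=(I+Y\Lambda^{-1}Y^\top)^{-1},\qquad J=P^{1/2}Y\Lambda^{-1},\qquad\phi(x)=P^{1/2}x.$$
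Since $H^{-1}=Y^\top Y+\Lambda$, we have $P^{-1}YH=Y\Lambda^{-1}$. Also $JJ^\top\preceq P^{1/2}Y\Lambda^{-1}Y^\top P^{1/2}\preceq I$. Hence
$$YH=P^{1/2}J,\qquad P=I-YHY^\top,\qquad\|P\|,\|H\|,\|J\|\le1. \tag{3}$$

Let $\xi_l$ and $\xi'_l$ be the errors in the estimates of $Y^\top a_l$ and $Y^\top b_l$. Put $\psi_l=\phi(a_l)-J\xi_l$ and $\psi_l'=\phi(b_l)-J\xi_l'$. By (3), $\tilde a_l=P^{1/2}\psi_l$ and $\tilde b_l=P^{1/2}\psi_l'$, so
$$\langle x,y\rangle-f_l(x,y)=\phi(x)^\top(I-W_l)\phi(y),\qquad W_l=\gamma\sum_{t\le l}s_t\psi_t\psi_t'^{\top}. \tag{4}$$

**Lemma 3:** *Let $\beta=10^{-3}$. There is an absolute constant $C_1$ such that, for every $\pi$ and an independent pair $(i,j)\sim\pi$, the output of Algorithm 3 satisfies*
$$\Pr\big(|\widehat G_{ij}-\langle x_i,x_j\rangle|>C_1\gamma\big)\le\beta.$$

*Proof:* Consider the run in which every estimate in steps 3 and 4 that misses its stated accuracy is replaced by the exact value. It equals the real run w.h.p.

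Let $e_l=\langle a_l,b_l\rangle-f_{l-1}(a_l,b_l)$. Step 3 knows $e_l$ within $4\gamma$, so $s_le_l\ge|e_l|-8\gamma$.

The sign $s_l$ is chosen without using $\xi_l$ or $\xi'_l$. Given the data that determine $s_l$, these two vectors are independent, have mean zero, and have expected squared norm at most 1. Thus $\psi_l$ and $\psi_l'$ have conditional means $\phi(a_l)$ and $\phi(b_l)$, and expected squared norms at most 2. Expanding the square and using (4),
$$\mathbb E\|I-W_l\|_F^2\le\mathbb E\|I-W_{l-1}\|_F^2-2\gamma\,\mathbb E|e_l|+20\gamma^2.$$
Since $\|I\|_F^2=m$, summing over $l$ gives
$$\frac1N\sum_l\mathbb E|e_l|\le\frac m{2\gamma N}+10\gamma\le11\gamma.$$
The error of $f_{l-1}$ on an independent pair from $\pi$ has the law of $e_l$. Markov's inequality and Lemma 2 give the claim with $C_1=22/\beta+3$. ∎

**Theorem 1:** *With probability at least $1-\delta$, Algorithm 2 estimates all distances from $x_i$ within $\varepsilon/6$ for at least 99% of $i\in U$. Taking $U=[n]$ solves Problem 1 for all $k$ at once. With probability at least $1-\delta$, Algorithm 1 solves Problem 2.*

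*Proof:* Condition on a table $G^\circ$ whose entries are all accurate. Let $E_t\in[0,1]$ be the $\pi_t$-mass of the pairs on which round $t$ errs. By Lemma 3, its mean given the past is at most $\beta$. Azuma's inequality gives $\sum_tE_t\le2\beta R$ w.h.p.

Let $Z_i=\sum_j2^{\mu_{ij}}\ge1$. Round $t$ multiplies $Z_i$ by $1+E_{t,i}$, where $E_{t,i}$ is the error mass conditional on $i$. After the last round,
$$\frac1{|U|}\sum_{i\in U}\ln Z_i\le\ln n+\sum_tE_t\le3\beta R.$$
If at least half the rounds err on some pair $(i,j)$, then $\ln Z_i\ge R/3$. This happens for a fraction at most $9\beta<0.01$ of $U$. For the other $i$, every median is within $(C_1+2)\gamma$ of the truth. Every distance from $x_i$ is then within $2(C_1+3)\gamma=\varepsilon/6$, and so is each order statistic.

In Algorithm 1, $\rho_i$ is the $(n-k)^{th}$ largest distance from $x_i$. When the direct measurements are accurate, $\ell_i\le\rho_i$ for every $i$. Moreover $\ell_i\ge\rho_i-4\varepsilon/6$ whenever MostRows is accurate on row $i$.

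W.h.p. some pivot has $k$-NN distance at most the median over $U$. Every accurate row with $\rho_i$ at least that median is then removed. Each round removes at least 49% of $U$, so $U$ ends empty.

Every removed $i$ satisfies $\rho_i\ge\bar\rho-5\varepsilon/6$ for the final $\bar\rho$. The returned point has $k$-NN distance at most $\bar\rho+\varepsilon/6$. ∎

## VI. QUERY COMPLEXITY

### A. Upper bound

**Theorem 2:** *Let $m^{-1/4}\le\varepsilon\le1$. With probability at least $1-\delta$, Problem 1 can be solved with $\widetilde O(nT^*)$ queries, and Problem 2 with $\widetilde O(nT^*+n(n-k)/\varepsilon^2)$ queries.*

*Proof:* Steps 1 and 2 of Algorithm 3 cost $\widetilde O(r^3+Nr^2)$, and steps 3 and 4 cost $\widetilde O((N+n)N^{4/3})$. Its $N+r$ draws from $\pi_t$ read rows of $G^\circ$, at a total cost of $\widetilde O(Nn/\varepsilon^2)$. By (1), each term is $\widetilde O(nT^*)$.

Algorithm 2 makes $O(L)$ such calls. Each of the $O(\log n)$ rounds of Algorithm 1 makes one call to Algorithm 2 and $\widetilde O(n(n-k)/\varepsilon^2)$ further queries. ∎

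### B. Lower bound

**Theorem 3:** *Let $n\ge C$, $m\ge C\ln^2n$ and $m^{-1/4}\le\varepsilon\le1/100$, and let the noise be $N(0,1)$. Suppose a randomised adaptive algorithm makes at most*
$$Q=c\,n\min\left\{\frac n{\varepsilon^2},\ \frac{(m/\varepsilon^2)^{4/3}}{\ln n}\right\}$$
*queries. Then on some dataset it succeeds with probability less than $2/3$*

*(a) for Problem 1, whatever the value of $k$;*

*(b) for Problem 2, if $k\ge n/2$.*

Theorems 2 and 3 match up to logarithms for Problem 1. They match for Problem 2 when $k\ge n/2$ and $n-k\le m^{4/3}\varepsilon^{-2/3}$.

**Construction.** Put
$$m_1=\lfloor m/2\rfloor,\qquad h=\lfloor(m/\varepsilon^2)^{2/3}/4\rfloor\le m/4,\qquad q=\lfloor n/8\rfloor.$$
Take disjoint index sets $\mathcal A$ and $\mathcal B$ of sizes $q$ and $2q$. Each of their points has the form
$$x_i=\big(\sqrt{3\varepsilon/2}\;u_i,\ \sqrt{1/20}\;z_i,\ o_i\big)\in\mathbb R^{m_1}\times\mathbb R^h\times\mathbb R^2 .$$
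Here the *signal* $u_i$ and the *mask* $z_i$ are uniformly random unit vectors, and $o_i$ is a fixed offset. Thus
$$d_{i,j}=3\varepsilon+\tfrac1{10}+\|o_i-o_j\|^2-3\varepsilon\langle u_i,u_j\rangle-\tfrac1{10}\langle z_i,z_j\rangle. \tag{5}$$

For $M\subseteq\mathcal A$, the law $\mathbb P_M$ gives the members of $M$ distinct, uniformly random *partners* in $\mathcal B$. The signals of partners are tied as described below. All other signals and all masks are independent. The remaining points have zero signal and mask. Those with offset $(0,1/\sqrt2)$ are called *outliers*.

- If $k<n/2$, partners have equal signals, and $\mathcal A\cup\mathcal B$ has zero offset. There are $k-1$ points at the origin, and the rest are outliers.
- If $k\ge n/2$, partners have opposite signals. The offset is zero on $\mathcal A$ and $(1/\sqrt{20},0)$ on $\mathcal B$. There are $n-k-1$ outliers. The remaining $k+1-3q\ge1$ points have offset $(-1/\sqrt{20},0)$.

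All distances are at most 1. We have $h\varepsilon^2\ge\sqrt m/8$, which is at least a large multiple of $\ln n$. So with probability at least $0.99$, all distinct $i,j\in\mathcal A\cup\mathcal B$ satisfy $|\langle z_i,z_j\rangle|\le\varepsilon$, and $|\langle u_i,u_j\rangle|\le1/100$ unless they are partners. Call such a dataset *regular*.

Take $i\in\mathcal A$ in a regular dataset. In the first case, $\rho_i$ is its smallest distance to another point of $\mathcal A\cup\mathcal B$. In the second, it is its largest distance to $\mathcal B$. By (5), $\rho_i$ is within $\varepsilon/4$ of the following value.

| | $i\notin M$ | $i\in M$ |
|---|---|---|
| $k<n/2$ | $0.1+3\varepsilon$ | $0.1$ |
| $k\ge n/2$ | $0.15+3\varepsilon$ | $0.15+6\varepsilon$ |

In the second case, every point outside $\mathcal A$ has at least $n-k$ points at distance at least $1/4$. Its $k$-NN distance is therefore at least $1/4$.

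The choice of $h$ balances two ways of finding partners. Learning a point's mask costs about $h^2$ queries, while averaging it out costs about $m^2/(h\varepsilon^4)$. The next lemma, proved in Appendix B, rules out any much cheaper strategy.

For a small constant $c_1$, put
$$T'=c_1/\varepsilon^2,\qquad T=\min\{qT'/100,\ c_1h^2/\ln n\}.$$
Choose $c$ so that $Q\le qT/200$. Let $T_i$ be the number of queries involving $i$.

**Lemma 4:** *For $M\subseteq\mathcal A$, $i\in\mathcal A\setminus M$ and every event $E$ determined by the algorithm's output,*
$$|\mathbb P_{M\cup\{i\}}(E)-\mathbb P_M(E)|\le0.03+\mathbb P_{M\cup\{i\}}(T_i>T).$$

*Proof of Theorem 3:* In any run, at most $2Q/T\le q/100$ points have $T_i>T$.

(a) Choose $M\subseteq\mathcal A$ uniformly. Guess whether $i\in M$ by comparing $\hat\rho_i$ with the midpoint of the two table values. By Lemma 4, the guess is wrong with probability at least
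$$\tfrac12\big(0.97-\Pr(T_i>T\mid i\in M)\big)\ge0.485-\Pr(T_i>T).$$
The expected fraction of wrong guesses is therefore at least $0.475$.

On a regular dataset, a successful run makes at most $n/100\le0.09q$ wrong guesses. Success probability $2/3$ on every dataset would bound the expected fraction by $1/3+0.01+0.09<0.475$, a contradiction.

(b) Averaging over $\mathcal A$ gives an $i$ with
$$\mathbb P_{\mathcal A}(\text{output}=i)+\mathbb P_{\mathcal A}(T_i>T)\le1/q+0.01.$$
By Lemma 4, $\mathbb P_{\mathcal A\setminus\{i\}}(\text{output}=i)\le0.05$. On regular datasets from this law, $i$ is the only correct answer. ∎

In (b) the mode is unique and has a gap greater than $\varepsilon$. The bound therefore also applies to exact identification, which is the goal in [1].

The stricter normalisation of [1] requires all coordinates to be at most $1/(2\sqrt m)$ in absolute value, in our scaling. Our datasets meet it after a random rotation and multiplication of all distances by $c/\ln(nm)$. The oracle for the shrunken dataset can be simulated by scaling the original answers and adding noise. So Theorem 3 holds under that normalisation too, up to powers of $\ln(nm)$, provided also that $\varepsilon\le c/\ln(nm)$.

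## VII. FUTURE WORK

We have not optimised the logarithmic factors or treated $\varepsilon<m^{-1/4}$. For Problem 2, our bounds are not claimed to be tight outside the stated range of $k$, since verifying $n-k$ far points per candidate eventually dominates the cost. It would also be useful to know whether the exponent $4/3$ persists when the noise is added to unsquared distances.

## REFERENCES

[1] A. Singhal and S. Pirojiwala (guide: N. Karamchandani), "Adaptive mode estimation of continuous distribution," project report, 2020.

[2] A. Singhal, S. Pirojiwala, and N. Karamchandani, "Query complexity of k-NN based mode estimation," arXiv:2010.13491, 2020.

[3] S. Dasgupta and S. Kpotufe, "Optimal rates for k-NN density and mode estimation," in *NIPS*, 2014.

[4] B. Mason, A. Tripathy, and R. Nowak, "Learning nearest neighbor graphs from noisy distance samples," in *NeurIPS*, 2019.

[5] A. Bhargava, R. Ganti, and R. Nowak, "Active algorithms for preference learning problems with multiple populations," arXiv:1603.04118, 2016.

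[6] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *NIPS*, 2013.

[7] C. Musco and C. Musco, "Recursive sampling for the Nyström method," in *NIPS*, 2017.

[8] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[10] M. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *FOCS*, 2011.

[12] N. Bansal and M. Sinha, "k-Forrelation optimally separates quantum and classical query complexity," in *STOC*, 2021.

[13] U. Girish, A. Tal, and K. Wu, "Fourier growth of parity decision trees," arXiv:2103.11604, 2021.

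[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] G. Raskutti, M. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *JMLR*, vol. 11, 2010.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* Let $D=\log_4N$, $\sigma=1/(100\sqrt{\lambda D})$ and $\sigma_\nu=2^{-\nu}\sigma$ for $0\le\nu\le D$.

Define the reading $p_{l,\nu}$ by measuring $p_l$ within $\sigma_\nu$ and moving the result towards zero by $\sigma_\nu$, stopping at zero. Define $q_{l,\nu}$ likewise. Regard all readings as drawn in advance, and condition on them. W.h.p. they all satisfy $|p_{l,\nu}|\le|p_l|$ and $|p_{l,\nu}-p_l|\le2\sigma_\nu$, and similarly for $q$. Hence $Z_{l,\nu}=s_lp_{l,\nu}q_{l,\nu}$ satisfies
$$|Z_{l,\nu}-s_lp_lq_l|\le2\sigma_\nu(|p_l|+|q_l|). \tag{6}$$

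Let $I_\nu$ be independent lists of $N/4^\nu$ independent uniform indices. Use the estimator
$$\sum_lZ_{l,0}+\sum_{\nu=1}^D4^\nu\sum_{l\in I_\nu}(Z_{l,\nu}-Z_{l,\nu-1}).$$
Its mean is $\sum_lZ_{l,D}$. By (6), this is within $4\sigma_D\sqrt{N\lambda}\le0.04$ of the target. Its variance is at most
$$\sum_{\nu=1}^D4^\nu\sum_l36\sigma_\nu^2(|p_l|+|q_l|)^2\le144D\sigma^2\lambda<0.02.$$
By Chebyshev's inequality, the error is at most 1 with probability at least $0.9$. Take the median over $CL$ independent choices of the lists. Each level of each repetition uses $O(NL/\sigma^2)$ samples, and $D=O(L)$. ∎

*Proof of Lemma 2:* Let $\Sigma=\frac12\mathbb E_\pi(aa^\top+bb^\top)$. By (F2), w.h.p.
$$\sum_ta_ta_t^\top\preceq3N\Sigma+CLI,\qquad r\Sigma\preceq2YY^\top+CLI.$$
Also $I+YY^\top\preceq3P^{-1}$. So the matrix $\Phi$ with rows $\phi(a_t)^\top$ satisfies $\|\Phi\|^2\le CLN/r=CLN^{1/3}$. By (F1), the matrix $\Xi$ with rows $\xi_t^\top$ obeys the same bound.

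For a data point $x$, let $p=(\langle x,\tilde a_t\rangle)_t$. Let $B$ have rows $c_t^\top$. By (3),
$$p=(\Phi-\Xi J^\top)\phi(x),\qquad B=\Phi J+\Xi H.$$
Therefore $\|p\|^2,\|B\|^2\le\lambda:=CLN^{1/3}$. The same holds for $q=(\langle y,\tilde b_t\rangle)_t$ and the matrix $B'$ with rows $c_t'^\top$. To evaluate $f_{l-1}$, set all coordinates and rows with $t\ge l$ to zero. The bounds persist.

Estimate $Y^\top x$ and $Y^\top y$ independently, with $\tau=CL\lambda^2$ samples per entry. Call the errors $\zeta$ and $\zeta'$. Since $\tau\ge C(r+L)$, (F1) gives $\|\zeta\|,\|\zeta'\|\le1$ w.h.p.

Substituting these estimates in the first term of (2) causes the error
$$\zeta^\top H(Y^\top y+\zeta')+x^\top YH\zeta'.$$
By (3), each summand is conditionally sub-Gaussian with scale at most $2/\sqrt\tau$. So the error is at most $1/\lambda\le N^{-1/3}\le\gamma$ w.h.p.

For the second term, put $\hat p=p-B\zeta$, $\hat q=q-B'\zeta'$ and $S=\operatorname{diag}(s_t)$. Both vectors have norm at most $2\sqrt\lambda$, and
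$$\hat p^\top S\hat q-p^\top Sq=-\zeta^\top B^\top S\hat q-p^\top SB'\zeta'.$$
Each summand is conditionally sub-Gaussian with scale at most $2\lambda/\sqrt\tau$. The difference is therefore at most 1 in absolute value, w.h.p.

A sample of $\langle x,a_t\rangle$, minus the known number $c_t^\top(Y^\top x+\zeta)$, is a sample of $\hat p_t$. The same applies to $\hat q_t$. Lemma 1 thus estimates $\hat p^\top S\hat q$ within 1, and the total error in (2) is at most $3\gamma$.

Use one sampling schedule for all points, and process each point once in the role of $x$ and once in the role of $y$. A union bound covers all pairs. The cost per point is $O(r\tau+N\lambda L^4)=\widetilde O(N^{4/3})$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Under $\mathbb P_{M\cup\{i\}}$, let $j$ be the partner of $i$. Under $\mathbb P_M$, choose $j$ uniformly among the unpartnered points of $\mathcal B$, of which there are at least $q$. The partners of $M$, together with $j$, have the same law in both cases.

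Stop the algorithm just before it would exceed

- (I) $T$ queries involving $i$, or
- (II) $T$ queries involving $j$, or $T'$ queries of the pair $\{i,j\}$.

If both apply, count the stop as (I). Under $\mathbb P_M$, given the partners, the unstopped run is independent of $j$. By Markov's inequality, a stop of type (II) has probability at most
$$\frac{2Q}{qT}+\frac T{qT'}\le0.02.$$

We show that the stopped transcripts, together with $j$, are within total variation distance $0.01$ under the two laws. The lemma then follows by coupling: when the stopped transcripts agree and no stop occurs, the outputs agree.

Call the points of $(\mathcal A\cup\mathcal B)\setminus\{i,j\}$ *landmarks*, and index them by $a,b$. Condition on $j$, the partners of $M$ and the landmarks. With probability at least $0.999$,
$$|\langle u_a,u_b\rangle|\le C\sqrt{\ln n/m}\quad\text{unless $a=b$ or $a,b$ are partners}, \tag{7}$$
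and
$$\|w\|^2\le C\Big(\Big\|\sum_aw_az_a\Big\|^2+\frac{\ln n}h\|w\|_1^2\Big)\quad\text{for all }w. \tag{8}$$

Inequality (8) follows from [16, Theorem 1]. That theorem says that an $h\times p$ standard Gaussian matrix $X$ satisfies
$$\|Xw\|/\sqrt h\ge\|w\|/4-9\sqrt{\ln p/h}\,\|w\|_1\quad\text{for all }w,$$
with probability at least $1-Ce^{-ch}$. Normalising the columns changes only the constants, because their norms all lie in $[\sqrt h/2,2\sqrt h]$ with probability at least $1-2ne^{-ch}$.

Assume (7) and (8) from now on.

**Step 1: Gaussian hidden points.** Write
$$u_i=g/\|g\|,\quad u_j=g'/\|g'\|,\quad z_i=\zeta/\|\zeta\|,\quad z_j=\zeta'/\|\zeta'\|,$$
where $g,g'\sim N(0,I/m_1)$ and $\zeta,\zeta'\sim N(0,I/h)$. Under $\mathbb P_M$ all four are independent. Under $\mathbb P_{M\cup\{i\}}$ we have $g'=\pm g$, with the sign fixed by the construction.

Modify the oracle in two ways. In queries between $i$ or $j$ and a landmark, use these Gaussian vectors in (5) in place of the unit vectors. In queries of $\{i,j\}$, delete both inner products from (5).

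For landmark queries of $i$, the mean changes by at most
$$\big|\|g\|-1\big|\max_a|\langle u_i,u_a\rangle|+\big|\|\zeta\|-1\big|\max_a|\langle z_i,z_a\rangle|.$$
The norm and direction of a standard Gaussian vector are independent, and $h\le m$. So this quantity has second moment at most $C\ln n/h^2$. The same holds for $j$. For the pair $\{i,j\}$, the change has second moment at most $C(\varepsilon^2+1/h)\le C\varepsilon^2$.

Apply the chain rule for Kullback–Leibler divergence with the hidden vectors fixed, and then average. Under either law, the divergence between the original and modified stopped transcripts is at most
$$C(T\ln n/h^2+T'\varepsilon^2)\le Cc_1.$$
By Pinsker's inequality, their total variation distance is at most $C\sqrt{c_1}$.

All modified answers can now be simulated, except those between $i$ or $j$ and a landmark. Up to sign and known constants, these are
$$f_a+\tfrac1{10}\langle\zeta,z_a\rangle+\eta\qquad\text{and}\qquad f'_a+\tfrac1{10}\langle\zeta',z_a\rangle+\eta, \tag{9}$$
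where $f_a=3\varepsilon\langle g,u_a\rangle$ and $f_a'=3\varepsilon\langle g',u_a\rangle$. It remains to bound the advantage of a test that makes at most $T$ such probes on each side.

**Step 2: The mask acts as persistent noise.** Let $v=c_2/h$ for a small constant $c_2$. We claim that (9) can be simulated exactly from the oracle
$$f_a+\omega_a+\eta/\sqrt2\qquad\text{and}\qquad f'_a+\omega'_a+\eta/\sqrt2. \tag{10}$$
Here the $\omega_a,\omega_a'\sim N(0,v)$ are independent and are drawn only once.

Fix probes $a_1,\dots,a_t$ on one side, with $t\le T$. The noise covariances in (9) and (10) are
$$\Gamma_{ll'}=\frac{\langle z_{a_l},z_{a_{l'}}\rangle}{100h}+\mathbf 1_{l=l'},\qquad\Gamma^\circ_{ll'}=v\mathbf 1_{a_l=a_{l'}}+\tfrac12\mathbf 1_{l=l'}.$$
For $\theta\in\mathbb R^t$, put $w_a=\sum_{l:a_l=a}\theta_l$. Then $\|w\|_1^2\le T\|\theta\|^2$. By (8) and $T\ln n\le h^2$, a small enough $c_2$ gives
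$$v\|w\|^2\le\frac1{100h}\Big\|\sum_aw_az_a\Big\|^2+\frac14\|\theta\|^2.$$
Hence $\Gamma-\Gamma^\circ\succeq I/4$ for every allowed probe sequence.

The simulator adds an extra noise $e_t$ to each answer of (10). It draws $e_t$ from its conditional law, given the earlier extra noises on that side, under the covariance $\Gamma-\Gamma^\circ$. This is well defined, because appending a probe leaves the earlier entries of that matrix unchanged.

To check the claim for an adaptive test, fix its coins and $(f,f')$. The probe sequence is then a function of the answer sequence $y$ that the test sees. The joint density of $(y,e)$ is the Gaussian density of $y-e$ with covariance $\Gamma^\circ$, times that of $e$ with covariance $\Gamma-\Gamma^\circ$. Both are taken along the probe sequence determined by $y$, with one block for each side. Integrating over $e$ at fixed $y$ gives the Gaussian density with covariance $\Gamma$. Integrating out $\zeta,\zeta'$ in (9) gives the same density, which proves the claim.

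**Step 3: Persistent noise hides the partner.** Fix a test for (10). We may take it to be deterministic, with a fixed number of probes. Let $\chi\in\{0,1\}$ be its output, and let $F(f,f')$ be its acceptance probability with $\omega,\omega'$ integrated out. The function $F$ is smooth with bounded derivatives.

Interpolate between the two hypotheses by giving $g$ and $g'$ coordinatewise correlation $\pm\theta$, for $0\le\theta\le1$. The cross-covariance of $f$ and $f'$ is $\theta B$, where $B_{ab}=\pm9\varepsilon^2\langle u_a,u_b\rangle/m_1$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb EF=\mathbb E\sum_{a,b}B_{ab}\frac{\partial^2F}{\partial f_a\,\partial f'_b}. \tag{11}$$

Fix $(f,f')$. After $t_a$ probes of $a$ on the first side, the derivative of the log-likelihood in $f_a$ is
$$S_a=\frac{\sum_{\text{probes of }a}(y-f_a)}{1/2+vt_a}.$$
Define $S'_b$ likewise for the second side. The likelihood factors over the two sides, so the sum in (11) equals $\mathbb E[\chi W]$, where
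$$W=\sum_{a,b}B_{ab}S_aS'_b .$$

Given the past, each new answer is Gaussian with a mean that is affine in $f_a$. So $S_a$ is a martingale with conditionally Gaussian increments. The variances of its first $t$ increments sum to $t/(1/2+vt)$. Each increment thus has variance at most 2, and the total is at most $1/v$.

Put $V_a'=\sum_bB_{ab}S_b'$ and $V_b=\sum_aB_{ab}S_a$. By (7), each row or column of $B$ has at most two entries of order $\varepsilon^2/m$. The rest are at most $C(\varepsilon^2/m)\sqrt{\ln n/m}$. Along every path, the conditional variances of the increments of each $V'_a$ or $V_b$ therefore sum to at most
$$\frac{C\varepsilon^4}{m^2}\Big(\frac1v+\frac{T\ln n}m\Big)\le\frac{C\varepsilon^4h}{m^2}=:\sigma^2,$$
where we used $T\ln n\le h^2\le hm$. Each of these at most $2n$ martingales is sub-Gaussian with scale $\sigma$. At every time, their largest square has expectation at most $C\sigma^2\ln n$.

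A probe of $a$ on the first side changes $W$ by $V'_a\,\Delta S_a$, and the second side is symmetric. Thus $W$ is a martingale with at most $2T$ steps, and
$$\mathbb EW^2\le CT\sigma^2\ln n\le Cc_1\frac{\varepsilon^4h^3}{m^2}\le Cc_1,$$
because $h^3\le m^2/\varepsilon^4$.

By (11) and the Cauchy–Schwarz inequality, the advantage of the test is at most $C\sqrt{c_1}$. Adding the errors of Step 1 and the failure probability of (7) and (8), the total variation distance is at most $0.001+C\sqrt{c_1}$. This is at most $0.01$ for small $c_1$, which proves Lemma 4. ∎
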